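# A short convergence proof for the affine algorithm for split variational inequality and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong convergence theorem of Yao, Chen and Liou for their affine algorithm is derived from a single inequality, with no preliminary boundedness argument and no lemma on sequences. The setting is theirs: a solvable problem in a Hilbert space with inverse-strongly monotone operators, a monotone bifunction, a surjective strongly monotone coupling map, and step sizes bounded away from zero. Their conditions on successive step sizes and the weak continuity of the coupling map are not needed.

**Keywords:** affine algorithm; split problem; variational inequality; equilibrium problem; strong convergence

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. This paper concerns the search for a point $x^*$ with

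$$x^*\in \mathrm{GVI}(B,\psi,C)\quad\text{and}\quad \psi(x^*)\in \mathrm{EP}(F,A). \tag{1.1}$$

Here $\psi$ maps $C$ onto $C$, the set $\mathrm{GVI}(B,\psi,C)$ consists of the points $x\in C$ satisfying

$$\langle Bx,\psi(v)-\psi(x)\rangle\ge 0,\quad \forall v\in C, \tag{1.2}$$

and $\mathrm{EP}(F,A)$ consists of the points $q\in C$ satisfying

$$F(q,y)+\langle Aq,y-q\rangle\ge 0,\quad \forall y\in C. \tag{1.3}$$

Yao, Chen and Liou [1, Theorem 3.2] proved the strong convergence of an algorithm of viscosity type [2] for (1.1). There are two reasons to return to their theorem.

**Reason 1** The proof in [1] is long. It bounds the iterates, compares consecutive steps, and shows that several residuals vanish, one after another. It relies on the properties of equilibrium resolvents [3, 4], on the lemmas of Suzuki [5] and Xu [6], and on a maximal monotonicity theorem. Our convergence proof uses none of these.

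**Reason 2** The shortest method we know for theorems of this kind is that of Maingé [7], developed by Saejung and Yotkaew [8], He and Yang [9], and Aoyama and Kohsaka [10]. It avoids comparing consecutive steps. As usually applied, it still requires an induction for boundedness, an estimate of the residuals, a recursion $s_{n+1}\le(1-t_n)s_n+t_ne_n$ for the squared error, and a lemma on real sequences that builds on Xu's. We replace these four ingredients by one inequality, (3.5), and a direct inspection of it.

The point is to keep the viscosity term as a concave quadratic function of one iterate. This function is bounded above on all of $H$ and has bounded superlevel sets. Consequently, at the indices where (3.5) does not force a definite decrease of the error, it yields both bounded iterates and vanishing residuals. Nothing more is needed at the other indices.

The idea of examining only the indices where descent fails is Maingé's [7]. Related elementary arguments on real sequences appear in [11, Lemma 2.6] and [12, Lemma 3.1]. The substitution $w=\psi(x)$ and the two short lemmas of Section 2 are standard, and we prove them in full. Our contribution is the form of (3.5) and the resulting shortening of the argument.

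## 2 Preliminaries

Throughout, $H$ and $C$ are as above, and $\rightharpoonup$ denotes weak convergence.

### 2.1 Monotonicity and convexity

Let $\alpha,\beta,\gamma>0$. We call $\psi:C\to C$ *$\gamma$-strongly monotone*, $A:C\to H$ *$\beta$-inverse-strongly monotone*, and $B:C\to H$ *$\alpha$-inverse strongly $\psi$-monotone* when, respectively,

$$\begin{aligned}
\langle \psi(x)-\psi(y),x-y\rangle&\ge\gamma\|x-y\|^2,\\
\langle Ax-Ay,x-y\rangle&\ge\beta\|Ax-Ay\|^2,\\
\langle Bx-By,\psi(x)-\psi(y)\rangle&\ge\alpha\|Bx-By\|^2
\end{aligned}$$

for all $x,y\in C$. Such an $A$ is monotone and $1/\beta$-Lipschitz.

Recall that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$, and that a convex lower semicontinuous function on $C$ is weakly lower semicontinuous.

### 2.2 Nonexpansivity and projections

The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ is nonexpansive. The point $P_Kx$ is the only $u\in K$ such that $\langle u-x,y-u\rangle\ge0$ for all $y\in K$.

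### 2.3 Equilibrium problem

**Problem 2.1** Solve (1.1) for the following data:

- (A1) an $\alpha$-inverse strongly $\psi$-monotone map $B:C\to H$;
- (A2) a $\gamma$-strongly monotone map $\psi$ of $C$ onto $C$;
- (A3) a bifunction $F:C\times C\to\mathbb R$ satisfying (F1)–(F4) below;
- (A4) a $\beta$-inverse-strongly monotone map $A:C\to H$.

The conditions on $F$ are that, for all $x,y,z\in C$,

- (F1) $F(x,x)=0$;
- (F2) $F(x,y)+F(y,x)\le0$;
- (F3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (F4) $F(x,\cdot)$ is convex and lower semicontinuous.

We write $S$ for the solution set and put $G(x,y)=F(x,y)+\langle Ax,y-x\rangle$.

### 2.4 Useful lemmas

Both lemmas hold for any pair $(F,A)$ satisfying (A3) and (A4), including pairs with $F=0$. The first is Minty's classical argument [13], in its form for bifunctions (see [3]). The second is the usual estimate for a forward-backward step.

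**Lemma 2.2** *The set $\mathrm{EP}(F,A)$ is closed and convex. If $v_n\in C$, $v_n\rightharpoonup q$ and $\liminf_n G(v_n,y)\ge0$ for every $y\in C$, then $q\in\mathrm{EP}(F,A)$.*

*Proof* Since $A$ is monotone and continuous, $G$ also satisfies (F1)–(F4). We claim that

$$\mathrm{EP}(F,A)=\{q\in C: G(y,q)\le0\ \text{ for all } y\in C\}.$$

The inclusion $\subset$ follows from (F2). Conversely, let $q$ belong to the right side, and put $y_t=ty+(1-t)q$ for $y\in C$ and $0<t<1$. Then

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,q)\le tG(y_t,y),$$

so $G(q,y)\ge0$ by (F3). This proves the claim. The right side is closed and convex by (F4). It contains the weak limit $q$ in the statement because $G(y,q)\le\liminf_n G(y,v_n)\le\liminf_n(-G(v_n,y))\le0$. □

**Lemma 2.3** *If $p\in\mathrm{EP}(F,A)$, $u,z\in C$ and $\lambda>0$, then*

$$2\lambda\big[F(z,p)+\langle Au,p-z\rangle\big]+2\langle p-z,z-u\rangle\le\|u-p\|^2-\|z-p\|^2-\Big(1-\frac{\lambda}{2\beta}\Big)\|u-z\|^2 .$$

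*Proof* Since $F(z,p)\le-F(p,z)\le\langle Ap,z-p\rangle$, the bracket is at most

$$\langle Au-Ap,(p-u)+(u-z)\rangle\le-\beta\|Au-Ap\|^2+\|Au-Ap\|\,\|u-z\|\le\frac{\|u-z\|^2}{4\beta}.$$

Moreover, $2\langle p-z,z-u\rangle=\|u-p\|^2-\|z-p\|^2-\|u-z\|^2$. □

## 3 Algorithm and convergence analysis

We recall the method of [1] for Problem 2.1.

**Algorithm 3.1** Fix an $L$-Lipschitz map $\varphi:C\to H$, a number $\delta>0$, weights $\alpha_n,\beta_n\in[0,1]$ and step sizes $\lambda_n,\mu_n>0$.

Step 0. (Initialization) Choose $x_0\in C$.

Step 1. (Projection step) Put

$$u_n=P_C\big[\alpha_n\delta\varphi(x_n)+(1-\alpha_n)\big(\psi(x_n)-\mu_nBx_n\big)\big].$$

Step 2. (Proximal step) Take $z_n\in C$ with

$$F(z_n,y)+\langle Au_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-u_n\rangle\ge0,\quad\forall y\in C.$$

Step 3. (Affine step) Take $x_{n+1}\in C$ with

$$\psi(x_{n+1})=\beta_n\psi(x_n)+(1-\beta_n)z_n .$$

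Step 3 can be carried out because $\psi(C)=C$ is convex. Under (F1)–(F4), the inequality in Step 2 has a solution for every $u_n\in C$ and $\lambda_n>0$ [3, 4]. This classical fact only ensures that the algorithm can be run. The proof below applies to any sequences satisfying Steps 1–3.

**Theorem 3.2** *Assume (A1)–(A4), $S\ne\emptyset$, $L\delta<\gamma$, and the following:*

- (H1) *$0<a\le\lambda_n\le b\le2\beta$ and $0<c\le\mu_n\le d\le2\alpha$, where $b<2\beta$ or $d<2\alpha$;*
- (H2) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (H3) *$0<\xi_1\le\beta_n\le\xi_2<1$.*

*Then exactly one point $x^*\in S$ satisfies*

$$\langle\delta\varphi(x^*)-\psi(x^*),\psi(x)-\psi(x^*)\rangle\le0,\quad\forall x\in S, \tag{3.1}$$

*and the iterates $x_n$ of Algorithm 3.1 converge to $x^*$ in norm.*

**Remark 3.3** This contains [1, Theorem 3.2], which assumes in addition that $\psi$ is weakly continuous, $\gamma<2\alpha$, $\lambda_{n+1}-\lambda_n\to0$ and $\mu_{n+1}-\mu_n\to0$. The step size ranges are written there as $(a,b)\subset(0,2\beta)$ and $(c,d)\subset(0,2\alpha)$. The proof in [1] divides by $a$ and uses $\liminf_n\mu_n(2\alpha-\mu_n)>0$, so it reads these ranges with $a,c>0$ and $d<2\alpha$. That case is covered by (H1).

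For the endpoint choices excluded by (H1), convergence to a solution can fail. Take $C=H=\mathbb R$, $\psi=I$, $F=0$, $\varphi\equiv1$, $\alpha=\beta=\gamma=\delta=1$, $L=\beta_n=\frac12$ and $\alpha_n=\frac1{n+2}$. In each row below, $S=\{0\}$ and the other hypotheses of [1] hold, but substitution shows that the given nonzero constant sequence satisfies Steps 1–3.

| Endpoints | $A$ | $B$ | $\lambda_n$ | $\mu_n$ | $x_n$ |
|---|---|---|---|---|---|
| $a=0$ | $I$ | $0$ | $\frac1{n+3}$ | $1$ | $\frac12$ |
| $c=0$ | $0$ | $I$ | $1$ | $\frac1{n+1}$ | $\frac12$ |
| $b=2\beta$ and $d=2\alpha$ | $I$ | $I$ | $2-\frac1{n+3}$ | $2-\frac1{n+1}$ | $-\frac13$ |

**Remark 3.4** Strong monotonicity gives $\gamma\|x-y\|\le\|\psi(x)-\psi(y)\|$, so $\psi$ is a bijection of $C$ with a $1/\gamma$-Lipschitz inverse. Put

$$D=B\circ\psi^{-1},\qquad f=\delta\,\varphi\circ\psi^{-1},\qquad \rho=L\delta/\gamma<1 .$$

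Then $D$ is $\alpha$-inverse-strongly monotone, $f$ is $\rho$-Lipschitz, and

$$\Omega:=\psi(S)=\mathrm{EP}(0,D)\cap\mathrm{EP}(F,A).$$

This nonempty set is closed and convex by Lemma 2.2. By Banach's contraction principle, $P_\Omega f$ has a unique fixed point $p\in\Omega$. Equivalently, $p$ is the only point of $\Omega$ with

$$\langle f(p)-p,q-p\rangle\le0,\quad\forall q\in\Omega. \tag{3.2}$$

Hence $x^*=\psi^{-1}(p)$ is the unique solution of (3.1) in $S$.

*Proof of Theorem 3.2* Put $w_n=\psi(x_n)$ and $s_n=\|w_n-p\|^2$. By Remark 3.4, it suffices to show that $s_n\to0$.

*The inequality.* The function

$$h(u)=2\langle f(p)-p,u-p\rangle-(1-\rho^2)\|u-p\|^2$$

is bounded above on $H$ and tends to $-\infty$ as $\|u\|\to\infty$. Since $2\langle f(w_n)-f(p),u_n-p\rangle\le s_n+\rho^2\|u_n-p\|^2$, we have

$$2\langle f(w_n)-u_n,u_n-p\rangle\le s_n-\|u_n-p\|^2+h(u_n). \tag{3.3}$$

By the characterization of $P_C$, Step 1 says that for all $y\in C$,

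$$(1-\alpha_n)\big[\mu_n\langle Dw_n,y-u_n\rangle+\langle y-u_n,u_n-w_n\rangle\big]+\alpha_n\langle f(w_n)-u_n,u_n-y\rangle\ge0. \tag{3.4}$$

Take $y=p$ and multiply by $2$. Lemma 2.3 for the pair $(0,D)$, together with (3.3), gives

$$0\le s_n-\|u_n-p\|^2-(1-\alpha_n)\Big(1-\frac{\mu_n}{2\alpha}\Big)\|w_n-u_n\|^2+\alpha_nh(u_n).$$

Step 2 with $y=p$ and Lemma 2.3 for the pair $(F,A)$ give

$$0\le\|u_n-p\|^2-\|z_n-p\|^2-\Big(1-\frac{\lambda_n}{2\beta}\Big)\|u_n-z_n\|^2 .$$

Expanding $s_{n+1}$ by Step 3 gives

$$\frac{s_{n+1}-s_n}{1-\beta_n}=\|z_n-p\|^2-s_n-\beta_n\|z_n-w_n\|^2 .$$

The sum of these three relations is

$$\frac{s_{n+1}-s_n}{1-\beta_n}\le\alpha_nh(u_n)-R_n, \tag{3.5}$$

where

$$R_n=(1-\alpha_n)\Big(1-\frac{\mu_n}{2\alpha}\Big)\|w_n-u_n\|^2+\Big(1-\frac{\lambda_n}{2\beta}\Big)\|u_n-z_n\|^2+\beta_n\|z_n-w_n\|^2 .$$

By (H1)–(H3), the three coefficients in $R_n$ are nonnegative, and at least two of them are eventually bounded away from zero.

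*The indices of descent.* Fix $\varepsilon>0$ and let

$$J=\{n: R_n<\alpha_n(h(u_n)+\varepsilon)\}.$$

For $n\notin J$, (3.5) gives $s_{n+1}\le s_n-(1-\xi_2)\varepsilon\alpha_n$. Since $s_n\ge0$ and $\sum_n\alpha_n=\infty$, the set $J$ is infinite. Also, $s_n\le s_{m+1}$ when $m$ is the last element of $J$ before $n$. Therefore

$$\limsup_{n\to\infty}s_n\le\ell:=\limsup_{n\to\infty,\ n\in J}s_{n+1}. \tag{3.6}$$

*The remaining indices.* Let $n\to\infty$ within $J$. Since $R_n\ge0$, we have $h(u_n)>-\varepsilon$, so $u_n$ stays bounded. Since $h$ is bounded above and $\alpha_n\to0$, we have $R_n\to0$. Thus two sides of the triangle with vertices $w_n,u_n,z_n$ tend to zero, and so does the third. As $w_{n+1}$ lies on the segment $[w_n,z_n]$, also $w_{n+1}-u_n\to0$. Hence $\ell$ is finite, and along a subsequence of $J$,

$$\|u_n-p\|^2\to\ell,\qquad u_n\rightharpoonup q\in C,\qquad z_n\rightharpoonup q .$$

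Along this subsequence, Lipschitz continuity shows that $f(w_n)$ is bounded, $Dw_n-Du_n\to0$ and $Au_n-Az_n\to0$. Because $\alpha_n\to0$, $\mu_n\ge c$ and $\lambda_n\ge a$, inequality (3.4) and Step 2 yield

$$\liminf\,\langle Du_n,y-u_n\rangle\ge0\quad\text{and}\quad\liminf\, G(z_n,y)\ge0,\quad\forall y\in C.$$

Lemma 2.2, applied to $(0,D)$ and to $(F,A)$, gives $q\in\Omega$. By (3.2),

$$-\varepsilon\le\lim h(u_n)=2\langle f(p)-p,q-p\rangle-(1-\rho^2)\ell\le-(1-\rho^2)\ell .$$

Now (3.6) gives $\limsup_n s_n\le\varepsilon/(1-\rho^2)$. Since $\varepsilon>0$ was arbitrary, $s_n\to0$. □
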